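# How Much Depth a Degree Floor Saves: Tight L/log L Bounds for Lipschitz Mean Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphon-signals with degrees at least $\alpha$ form a compact space under the mean-DIDM mover distance $\delta_L$. Mean-aggregation message passing networks of depth $L$ separate its points and approximate its continuous functions. We determine how far this depth can be lowered at fixed accuracy, when the shallower network may have any width and any Lipschitz constants. For fixed $\alpha\in(0,1)$ we prove three results.

1. The largest value of $\delta_{t+1}$ on pairs with $\delta_t=0$ is $\big(\frac{1-\alpha+o(1)}{2\alpha t}\big)^{t/2}$. Regular simple graphs attain this rate.
2. Depth $(2+o(1))L/\log_2L$ is necessary and sufficient to separate all pairs at $\delta_L$-distance at least $\varepsilon$, and also to approximate all 1-Lipschitz functions within $\varepsilon$.
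3. On graphs with at most $\exp(L^\beta)$ vertices, $\beta>0$, the constant $2$ becomes $1/(1-\min\{\beta,1/2\})$.

Under the same floor, every depth-$L$ network with Euclidean 1-Lipschitz maps is uniformly approximated by one of depth $(1+o(1))L/\log_2L$. A network of width two shows that this is optimal. For a floor $\alpha\le1/3$ that varies with $L$, the approximation depth in (2) is sublinear exactly when $\alpha L\to\infty$.

## Table of Contents

1. Introduction and motivation
2. Related work
3. Preliminaries
4. Factorial decay under a degree floor
5. Matching examples
6. Optimal depth for separation and universality
7. Discussion and limitations

## 1 Introduction and motivation

A message passing neural network (MPNN) with mean aggregation sees a graph through repeated neighborhood averages. The information available after $L$ layers is recorded by a distribution of iterated degree measures, the mean-DIDM. The paper [1] compares these distributions by a nested Wasserstein distance $\delta_L$. Assuming a degree floor $\deg_W\ge\alpha$, it proves compactness, and it shows that networks of depth $L$ separate points and are universal.

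It is natural to expect that depth $L$ is needed in these theorems. Without a uniform floor this is correct: Theorem 6.3 shows that not even one layer can be spared. With a fixed floor, however, a vanishing fraction of the layers suffices at any fixed accuracy. We find that fraction, including its leading constant.

Our first result measures how much one more layer can reveal. Among inputs with floor $\alpha\in(0,1)$, let
$$\Delta_\alpha(t)=\sup\{\delta_{t+1}(X,Y):\delta_t(X,Y)=0\}.$$
Theorem 6.1 states that
$$\lim_{t\to\infty}t\,\Delta_\alpha(t)^{2/t}=\frac{1-\alpha}{2\alpha}.$$
Every layer can therefore reveal something new, but the new part is factorially small. No connectivity or spectral gap is assumed.

Our second result turns this into a depth bound. Layers with bounded Lipschitz constants amplify a difference at most exponentially, and $t^{-t/2}$ balances $2^L$ at $t\sim2L/\log_2L$. Theorem 6.2 shows that this is the optimal depth for separating pairs at a fixed $\delta_L$-distance and for approximating 1-Lipschitz functions to a fixed error. It also gives the optimal depth for simulating a deep Lipschitz network, and the dependence on the number of vertices. As in the universality theorem of [1], the size of the approximating network is unrestricted.

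The proofs rest on one observation. The mean-aggregation operator is block tridiagonal with respect to the successive rounds of color refinement, and the floor bounds the total squared norm of its blocks. A difference that stays hidden for $t$ rounds must pass through $t$ off-diagonal blocks, whose product is then small. The matching examples spread almost all of the available squared norm evenly over about $t$ blocks of rank one. We build them by folding a long path along an Euler trail and rounding a constant graphon to a $\{0,1\}$-valued one, one binary digit at a time.

## 2 Related work

Nested transport distances for message passing were developed by Chen et al. [3] and by Chuang and Jegelka [4]. Grebík and Rocha [5] introduced iterated degree measures on graphons, together with the filtration that we use. Böker et al. [6] and Rauchwerger, Jegelka and Levie [2] proved compactness, separation and universality for normalized sums, and Amran, Gilat and Levie [7] treat sparse graphs. The closest work is [1], whose setting we adopt. These results compare a distance with networks of the same depth or of unbounded depth. We know of no earlier sublinear depth bound in this setting.

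Color refinement can take linearly many rounds in the number of vertices [8, 9, 10], and Loukas [11] derives depth lower bounds from distributed computing. Those results do not measure, in the metric $\delta_L$, the size of a difference that is found late. Over-squashing estimates [12] bound the influence between distant vertices. Under a floor, every component of a graph has diameter $O(1/\alpha)$, so distance does not explain the decay found here. Baranwal [13] bounds the value of additional depth in a sparse random model. Our bounds are worst-case.

Several of our tools are borrowed. Bounding a product of subdiagonal entries through a Hilbert–Schmidt norm is the classical explanation of superlinear convergence of Krylov methods [14, 15]. Our binomial error recursion resembles the analysis of the parareal method [16]. The bound for finite graphs uses Hopcroft's smaller-half argument [17], and digit-by-digit rounding comes from discrepancy theory [18]. Our contributions are the extension of the Krylov argument to the nonlinear Wasserstein recursion, its transfer between two graphons, and the extremal examples.

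## 3 Preliminaries

Fix $d\ge1$ and $r>0$. Let $B_r^d$ be the closed Euclidean ball of radius $r$, and let $\lambda$ be Lebesgue measure on $[0,1]$. Logarithms are natural unless a base is shown.

A graphon-signal $X=(W,f)$ consists of a symmetric measurable $W:[0,1]^2\to[0,1]$ and a measurable $f:[0,1]\to B_r^d$. Its degree function and mean-aggregation operator are
$$\deg(x)=\int W(x,y)\,dy,\qquad Pu(x)=\frac1{\deg(x)}\int W(x,y)u(y)\,dy.$$
We write $\mathrm{WL}_\alpha$ for the graphon-signals with $\deg\ge\alpha$ almost everywhere. Finite graphs, and kernels on finite probability spaces, are identified with step functions. The simple graphs in $\mathrm{WL}_\alpha$ with at most $N$ vertices form the class $\mathrm{WL}_{\alpha,N}$.

**States and distances.** Let $H_0=B_r^d$ and $H_{\ell+1}=H_\ell\times\mathcal P(H_\ell)$, where $\mathcal P$ denotes Borel probability measures. These spaces are compact. The state maps and the mean-DIDM of $X$ are
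$$\gamma_0=f,\qquad \gamma_{\ell+1}(x)=\Big(\gamma_\ell(x),\,(\gamma_\ell)_\#\tfrac{W(x,\cdot)}{\deg(x)}\lambda\Big),\qquad \Gamma_\ell=(\gamma_\ell)_\#\lambda.$$
We add a subscript $X$ when needed. We write $X\equiv_tY$ if $\Gamma_{X,t}=\Gamma_{Y,t}$.

For $q\in\{1,2\}$, let $d_0$ be the Euclidean distance and set
$$d_{\ell+1}\big((z,\mu),(z',\mu')\big)=\big(d_\ell(z,z')^q+W_1(\mu,\mu';d_\ell)^q\big)^{1/q},$$
$$\delta^{[q]}_L(X,Y)=W_1(\Gamma_{X,L},\Gamma_{Y,L};d_L).$$
Here $W_1$ is the Wasserstein-1 distance. The distance of [1] is $\delta_L=\delta_L^{[1]}$. We use $q=2$ only to obtain sharp constants for Euclidean networks. Clearly $\delta_L^{[2]}\le\delta_L$, and $\delta_t\le\delta_L$ for $t\le L$.

**Networks.** A network of depth $L$ consists of Lipschitz maps $\phi^{(0)},\dots,\phi^{(L)},\psi$ between Euclidean spaces. It computes
$$h^{(0)}=\phi^{(0)}\circ f,\qquad h^{(\ell+1)}=\phi^{(\ell+1)}\big(h^{(\ell)},Ph^{(\ell)}\big),$$
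and outputs the real number $\psi(\int h^{(L)}d\lambda)$. We call it a *$(K,q)$-network* if $\phi^{(0)}$ and $\psi$ are 1-Lipschitz and every update satisfies
$$\|\phi^{(\ell)}(u,v)-\phi^{(\ell)}(u',v')\|\le K\big(\|u-u'\|^q+\|v-v'\|^q\big)^{1/q}.$$
For $q=2$ this is the ordinary Euclidean Lipschitz condition.

As in [1], induction shows that $h^{(\ell)}$ is a $K^\ell$-Lipschitz function of $\gamma_\ell$. The only estimate needed is $\|\int h\,d\mu-\int h\,d\mu'\|\le\mathrm{Lip}(h)\,W_1(\mu,\mu')$. Hence the output $F$ of a $(K,q)$-network satisfies
$$|F(X)-F(Y)|\le K^L\delta^{[q]}_L(X,Y).\tag{1}$$

We use two results from [1].

* **Compactness.** For $\alpha>0$, the pseudometric space $(\mathrm{WL}_\alpha,\delta_L)$ is compact.
* **Universality.** The output of a depth-$t$ network is a continuous function of $\Gamma_t$, and these functions are dense in $C(\mathcal P(H_t))$.

The first also follows from the compactness of the unnormalized DIDMs of graphon-signals [2]: the floor defines a closed subset on which normalization is continuous. The class $\mathrm{WL}_{\alpha,N}$ is compact too, since it consists of finitely many graphs with attributes in a compact set.

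**Approximation depth.** Let $\mathcal X$ be $\mathrm{WL}_\alpha$ or $\mathrm{WL}_{\alpha,N}$, and let $F:\mathcal X\to\mathbb R$. Define $\operatorname{depth}_\varepsilon F$ as the least depth of a network that is within $\varepsilon$ of $F$ everywhere on $\mathcal X$. Put
$$\operatorname{osc}_tF=\sup\{|F(X)-F(Y)|:X,Y\in\mathcal X,\ X\equiv_tY\}.$$

**Lemma 3.1.** *Let $F$ be $\delta_L$-continuous and let $t\le L$. If $\operatorname{osc}_tF<\varepsilon$, then $\operatorname{depth}_\varepsilon F\le t$. If $\operatorname{osc}_tF>2\varepsilon$, then $\operatorname{depth}_\varepsilon F>t$.*

*Proof.* A network of depth at most $t$ is constant on $\equiv_t$-classes. This gives the second claim.

For the first, choose $\varepsilon'$ with $\operatorname{osc}_tF<\varepsilon'<\varepsilon$, and set
$$F_n(X)=\inf_{Y\in\mathcal X}\{F(Y)+n\delta_t(X,Y)\}\le F(X).$$
Suppose that $\sup(F-F_n)>\varepsilon'$ for every $n$. Then there are pairs with $F(X_n)-F(Y_n)>\varepsilon'+n\delta_t(X_n,Y_n)$. Since $F$ is bounded, $\delta_t(X_n,Y_n)\to0$. A subsequential limit in $\delta_L$ gives $X\equiv_tY$ with $F(X)-F(Y)\ge\varepsilon'$, a contradiction.

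Thus some $F_n$ is within $\varepsilon'$ of $F$. Its formula defines a Lipschitz function on $\mathcal P(H_t)$, to which universality applies. □

## 4 Factorial decay under a degree floor

Fix $q\in\{1,2\}$ and write $g=2^{1/q}$.

**Theorem 4.1.** *Let $X,Y\in\mathrm{WL}_\alpha$ satisfy $X\equiv_tY$, where $1\le t\le L$. Then*
$$\delta_L^{[q]}(X,Y)\le\frac{2r}\alpha\binom Lt g^{L-t}\rho^t,\qquad \rho=\sqrt{\frac{1-\alpha}{2\alpha t}}.$$
*If $X$ is a graph with at most $N$ vertices, the bound also holds with $\rho=2\log_2N/(\alpha^2t)$.*

Until the last step of the proof we work with $X=(W,f)$ alone. Identities between functions hold almost everywhere. All transition kernels below have densities, so null sets do not affect the recursions.

**Block tridiagonal form.** Let $Z=\int\deg\,d\lambda$ and $\pi=(\deg/Z)\lambda$. We write $\|\cdot\|_\pi$ and $\|\cdot\|_\lambda$ for the two $L^2$ norms. Since $\alpha\le\deg\le1$,
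$$\sqrt Z\,\|u\|_\pi\le\|u\|_\lambda\le\sqrt{Z/\alpha}\,\|u\|_\pi.\tag{2}$$

We identify an integral operator with its kernel relative to $\pi$. Then $P(x,y)=ZW(x,y)/(\deg(x)\deg(y))$. This kernel is symmetric, takes values in $[0,\alpha^{-2}]$, and satisfies
$$\iint P(x,y)^2\,d\pi\,d\pi=\iint\frac{W(x,y)^2}{\deg(x)\deg(y)}\,dx\,dy\le\frac1\alpha\iint\frac{W(x,y)}{\deg(x)}\,dx\,dy=\frac1\alpha.\tag{3}$$

Let $\mathcal F_j=\sigma(\gamma_j)$ for $j\ge0$, and let $\mathcal F_{-1}$ be trivial. Let $E_j$ be conditional expectation on $\mathcal F_j$ under $\pi$. Define
$$D_j=E_j-E_{j-1},\qquad P_j=E_jPE_j\qquad(j\ge0),$$
$$A_j=D_jPD_{j-1},\qquad a_j=\|A_j\|_{L^2(\pi\otimes\pi)}\qquad(j\ge1).$$

By the definition of $\gamma_j$, the operator $P$ maps $\mathcal F_{j-1}$-measurable functions to $\mathcal F_j$-measurable functions. Let $j\ge1$ and let $u$ be bounded and $\mathcal F_{j-1}$-measurable. Then $Pu=P_ju=E_jPu$ and $P_{j-1}u=E_{j-1}Pu$. Moreover $D_jPE_{j-2}=0$. It follows that
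$$(P-P_{j-1})u=(P_j-P_{j-1})u=D_jPu=A_ju.\tag{4}$$
Note also that $A_j$ annihilates every $\mathcal F_{j-2}$-measurable function.

**Lemma 4.2.** *We have $\sum_ja_j^2\le(1-\alpha)/(2\alpha)$. If $X$ is a graph with at most $N$ vertices, then also $\sum_ja_j\le2\alpha^{-2}\log_2N$.*

*Proof.* The projections $E_{-1}\otimes E_{-1}$, $D_j\otimes D_{j-1}$ and $D_{j-1}\otimes D_j$, for $j\ge1$, are mutually orthogonal. They send the kernel $P$ to functions of norms $1$, $a_j$ and $a_j$. By (3), $1+2\sum a_j^2\le1/\alpha$.

For a finite graph, the $\mathcal F_j$ are nested vertex partitions. In each class of $\mathcal F_{j-1}$, select a subclass of $\mathcal F_j$ with the most vertices. Let $\omega_j$ be the $\pi$-measure of the vertices outside the selected subclasses. Whenever a vertex lies outside, its class loses at least half of its vertices. Hence $\sum_j\omega_j\le\log_2N$.

Suppose that $u$ takes values in a subset of a Hilbert space of diameter at most $M$. On each class of $\mathcal F_{j-1}$, approximate $E_ju$ by its value on the selected subclass. The squared $L^2$ error is at most $M^2\omega_j$. Since $E_{j-1}u$ is the best $\mathcal F_{j-1}$-measurable approximation to $E_ju$, we get $\|D_ju\|_\pi\le M\sqrt{\omega_j}$.

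Applied to $P(x,\cdot)$, this gives $\|D_{j-1}P(x,\cdot)\|_\pi\le\alpha^{-2}\sqrt{\omega_{j-1}}$ for every $x$. Applied next to the $L^2(\pi)$-valued map $x\mapsto D_{j-1}P(x,\cdot)$, it gives
$$a_j\le2\alpha^{-2}\sqrt{\omega_{j-1}\omega_j}\le\alpha^{-2}(\omega_{j-1}+\omega_j).$$
Summing over $j$ finishes the proof. □

**Stability of the recursion.** Let $Q$ be a symmetric nonnegative kernel with $\int Q(x,y)\,d\pi(y)=1$. Both $P$ and $P_j$ are of this kind. By Jensen's inequality, $Q$ is a contraction on $L^2(\pi)$.

For a measurable map $z:[0,1]\to H_\ell$, define
$$T_Qz(x)=\big(z(x),\,z_\#(Q(x,\cdot)\pi)\big)\in H_{\ell+1}.$$
Put $\gamma_0^Q=f$ and $\gamma^Q_{\ell+1}=T_Q\gamma^Q_\ell$. In particular $\gamma^P_\ell=\gamma_\ell$. Given measurable maps $z_\ell:[0,1]\to H_\ell$ with $z_0=f$, we call the functions
$$R_\ell=d_{\ell+1}(z_{\ell+1},T_Qz_\ell)$$
their *defects for $Q$*.

**Lemma 4.3.** *For such a sequence,*
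$$\|d_L(z_L,\gamma^Q_L)\|_\pi\le\sum_{\ell<L}g^{L-1-\ell}\|R_\ell\|_\pi.$$

*Proof.* Let $e_\ell=d_\ell(z_\ell,\gamma^Q_\ell)$, so $e_0=0$. Couple the two neighbor measures by using the same neighbor. This gives
$$e_{\ell+1}\le R_\ell+\big(e_\ell^q+(Qe_\ell)^q\big)^{1/q}.$$
For both $q=1$ and $q=2$, the last term has norm at most $g\|e_\ell\|_\pi$. Now iterate. □

**Successive approximations.** For $j\ge0$ let $z^j_\ell=\gamma_\ell^{P_j}$. These are the states computed with the averaged kernel $P_j$, and they are $\mathcal F_j$-measurable at every depth $\ell$.

Let $z^{-1}_\ell$ be the constant $o_\ell$, where $o_0=0$ and $o_{\ell+1}$ is the pair formed by $o_\ell$ and the Dirac mass at $o_\ell$. By induction, every point of $H_\ell$ is within $rg^\ell$ of $o_\ell$.

**Lemma 4.4.** *Let $j\ge1$ and $Q\in\{P_j,P\}$. The defects of the sequence $(z_\ell^{j-1})_\ell$ for $Q$ satisfy, for every $L$,*
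$$\sum_{\ell<L}g^{L-1-\ell}\|R_\ell\|_\pi\le r\binom Lj g^{L-j}a_1\cdots a_j.\tag{5}$$

*Proof.* Write $e^j_\ell=d_\ell(z^j_\ell,z^{j-1}_\ell)$. The points $z^{j-1}_{\ell+1}(x)$ and $T_Qz^{j-1}_\ell(x)$ have the same first component. Their distance is therefore the Wasserstein distance between their second components.

Let $u$ range over a countable dense set of 1-Lipschitz functions on $H_\ell$. By Kantorovich–Rubinstein duality and (4),
$$R_\ell(x)=\sup_uA_j(u\circ z^{j-1}_\ell)(x).$$
Since $A_j$ annihilates $u\circ z^{j-2}_\ell$, we obtain
$$R_\ell(x)=\sup_uA_j\big(u\circ z^{j-1}_\ell-u\circ z^{j-2}_\ell\big)(x)\le\int|A_j(x,y)|\,e^{j-1}_\ell(y)\,d\pi(y).$$
The Cauchy–Schwarz inequality gives $\|R_\ell\|_\pi\le a_j\|e^{j-1}_\ell\|_\pi$.

We prove (5) by induction on $j$, together with
$$\|e^j_\ell\|_\pi\le r\binom\ell j g^{\ell-j}a_1\cdots a_j\qquad\text{for all }\ell.\tag{6}$$
For $j=0$, (6) is the radius bound above. Assume (6) for $j-1$. Then the left side of (5) is at most
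$$rg^{L-j}a_1\cdots a_j\sum_{\ell<L}\binom\ell{j-1}=r\binom Ljg^{L-j}a_1\cdots a_j.$$
This is (5). Lemma 4.3 with $Q=P_j$ then gives (6) for $j$. □

**Transfer to the second input.** The remaining point is that the defects depend only on the depth-$t$ states.

*Proof of Theorem 4.1.* Since $z^{t-1}_\ell$ is $\mathcal F_{t-1}$-measurable, it equals $c_\ell\circ\gamma_{X,t-1}$ for a Borel map $c_\ell:H_{t-1}\to H_\ell$. We take $c_0$ to be the projection to the attribute. Define a Borel function on $H_t$ by
$$\Psi_\ell(\tau,\mu)=d_{\ell+1}\Big(c_{\ell+1}(\tau),\big(c_\ell(\tau),(c_\ell)_\#\mu\big)\Big).$$

Let $V\in\{X,Y\}$. The sequence $(c_\ell\circ\gamma_{V,t-1})_\ell$ starts at the signal of $V$. Its defects for the mean-aggregation operator of $V$ are $\Psi_\ell\circ\gamma_{V,t}$. Apply Lemma 4.3 to $V$, with its own stationary measure, and use both sides of (2). This gives
$$\|d_L(c_L\circ\gamma_{V,t-1},\gamma_{V,L})\|_\lambda\le\alpha^{-1/2}\sum_{\ell<L}g^{L-1-\ell}\|\Psi_\ell\|_{L^2(\Gamma_{V,t})}.$$

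Because $X\equiv_tY$, the right side is the same for both inputs. We evaluate it for $X$. By (2), the bound $Z\le1$, and (5) with $j=t$ and $Q=P$, it is at most
$$\frac r\alpha\binom Ltg^{L-t}a_1\cdots a_t.$$

Thus $\Gamma_{X,L}$ and $\Gamma_{Y,L}$ both lie within this Wasserstein distance of the common measure $(c_L)_\#\Gamma_{X,t-1}=(c_L)_\#\Gamma_{Y,t-1}$. Finally, Lemma 4.2 and the arithmetic–geometric mean inequality give $a_1\cdots a_t\le\rho^t$ for either value of $\rho$. □

## 5 Matching examples

**Chains.** All our examples contain a sequence of functions on which mean aggregation acts as it does on a weighted path. Each round uncovers one more function. We write
$$(u\odot v)(x,y)=u(x)v(y)+v(x)u(y).$$

A *chain of length $J$* on a finite probability space $(\Omega,\lambda)$ consists of the following data.

* A filtration $\mathcal G_{-1}\subset\mathcal G_0\subset\dots\subset\mathcal G_J$.
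* Functions $\chi_0,\dots,\chi_J$ with values in $\{0,\pm1\}$. Each $\chi_j$ is $\mathcal G_j$-measurable, satisfies $\mathbb E[\chi_j\mid\mathcal G_{j-1}]=0$, and has support of measure $s_j>0$.
* A symmetric $\mathcal G_{-1}\otimes\mathcal G_{-1}$-measurable kernel $W^{(0)}$. Its degree function is positive and equals a constant $\deg_j$ on the support of $\chi_j$.
* Positive numbers $\eta_1,\dots,\eta_J$, defining kernels
$$W^{(j)}=W^{(0)}+\sum_{i=1}^j\eta_i\,\chi_{i-1}\odot\chi_i,$$
such that $0\le W^{(J)}\le1$.

Each $W^{(j)}$ is the conditional expectation of $W^{(J)}$ on $\mathcal G_j\otimes\mathcal G_j$, so it is a graphon. Each has the same degree function as $W^{(0)}$. With $e_1$ the first coordinate vector, put
$$X_j=(W^{(j)},r\chi_0e_1),\qquad b_j=\frac{\eta_js_{j-1}}{\deg_j}.$$

A *test network* is a $(1,1)$-network with hidden width at most two, positively homogeneous updates, and identity readout. By (1), its output is 1-Lipschitz for $\delta_L$.

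**Lemma 5.1.** *Let $0\le t<J$. Then $X_t\equiv_tX_{t+1}$. Suppose also that $L=t+1$, or that $L>t$ and the degree function is constant. Then a test network of depth $L$ outputs $0$ on $X_t$ and*
$$r\,2^{L-t-1}s_{t+1}\,b_1\cdots b_{t+1}$$
*on $X_{t+1}$.*

*Proof.* Let $\ell<t$ and let $u$ be $\mathcal G_\ell$-measurable. Then $\int u\chi_i\,d\lambda=0$ for $i>\ell$. Hence only the summands with $i\le\ell+1$ contribute to $Pu$. It follows that $Pu$ is $\mathcal G_{\ell+1}$-measurable and is the same in $X_t$ and $X_{t+1}$. By induction, for $\ell\le t$ the state map $\gamma_\ell$ is $\mathcal G_\ell$-measurable and is the same in both inputs. This proves $X_t\equiv_tX_{t+1}$.

Put $b_i'=\eta_is_i/\deg_{i-1}$, with the conventions $b_0=b_0'=0$ and $\chi_{-1}=0$. The $\chi_i$ are orthogonal, and $W^{(0)}$ annihilates them. In $X_{t+1}$ we therefore have
$$P\chi_i=b_{i+1}\chi_{i+1}+b_i'\chi_{i-1}\qquad(0\le i\le t).$$
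The same holds in $X_t$, except that the term $b_{t+1}\chi_{t+1}$ is absent. Since $|P\chi_i|\le1$, integrating against $\chi_{i+1}$ and $\chi_{i-1}$ shows that these coefficients are at most $1$.

Let $y_i=rb_1\cdots b_i\chi_i$ and $y_{-1}=0$. The network starts with the feature $(y_0,y_{-1})=(f_1,0)$. For $0\le i<t$, layer $i+1$ applies
$$(u,v)\mapsto(v_1-b_ib_i'u_2,\ u_1).$$
This turns $(y_i,y_{i-1})$ into $(y_{i+1},y_i)$.

Layer $t+1$ applies $(u,v)\mapsto|v_1-b_tb_t'u_2|$. It produces $0$ on $X_t$ and $|y_{t+1}|$ on $X_{t+1}$. The mean of $|y_{t+1}|$ is $rs_{t+1}b_1\cdots b_{t+1}$.

All later layers apply $(u,v)\mapsto u+v$, which doubles the mean when the degree is constant. Every one of these updates is positively homogeneous and satisfies the $(1,1)$ condition. □

**Folding a path along a trail.** Let $k\ge1$ and $n\ge2k+1$. Consider the circulant graph on $\mathbb Z_n$ that joins $v$ to $v\pm1,\dots,v\pm k$. It is connected and $2k$-regular, so it has an Euler circuit. Deleting the last edge leaves a trail
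$$v_0,v_1,\dots,v_{nk-1}.$$
This trail visits each vertex exactly $k$ times, and the pairs $\{v_{p-1},v_p\}$ are distinct edges.

**Example 5.2.** A point of $\Omega$ consists of a uniform block label $v\in\mathbb Z_n$ and an independent uniform sign $\xi_p$ for each position $p$ with $v_p=v$. Let $\chi_p$ equal $\xi_p$ on block $v_p$ and $0$ elsewhere. The $\sigma$-algebra $\mathcal G_p$ is generated by the block label and $\chi_0,\dots,\chi_p$.

Let $W^{(0)}$ be $1/2$ between blocks that are adjacent in the circulant graph, and $0$ elsewhere. Let every $\eta_p$ be $1/2$. No pair of blocks is used twice, so this is a chain of length $nk-1$. Its degree is $k/n$, and $b_p=1/(2k)$.

For $t+2\le nk$ and $L>t$, Lemma 5.1 gives two $\equiv_t$-equivalent inputs on which a test network differs by
$$\frac{r\,2^{L-t-1}}n\,(2k)^{-t-1}.\tag{7}$$

**The sharp constant.** Example 5.2 already has the decay $t^{-t/2}$ when $k$ and $n$ are of order $\sqrt t$. To match Lemma 4.2 at every density, we traverse the trail several times. Each pass rounds one binary digit of the density on part of the graphon.

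**Proposition 5.3.** *Let $\theta\in(0,1)\cap2^{-m}\mathbb Z$ and $I=4^m\theta(1-\theta)$. There is a constant $C\ge2$, depending only on $\theta$ and $m$, with the following property.*

*Let $k\ge1$, $n\ge2k+1$, and $0\le t\le Ink-2$. Then there are simple attributed graphs $G\equiv_tG'$, both $\theta N$-regular on the same number $N\le nC^k$ of vertices. For every $L>t$, the outputs of some depth-$L$ test network on $G$ and $G'$ differ by at least*
$$\frac{r\,2^{L-t-1}}{n(Ck)^I}\Big(\frac k{k+1}\cdot\frac1{2^m\theta n}\Big)^{t+1}.\tag{8}$$

*Proof.* **Step 1: rounding.** Consider words $w$ of length $|w|\le m$ over the four letters $\sigma=(\sigma_0,\sigma_1)\in\{\pm1\}^2$. We define densities $\theta_w\in[0,1]\cap2^{|w|-m}\mathbb Z$, starting with $\theta_\emptyset=\theta$.

A word with $|w|<m$ is *active* if $2^{m-|w|}\theta_w$ is odd. Set $\zeta_w=2^{|w|-m}$ if $w$ is active and $\zeta_w=0$ otherwise. Then put
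$$\theta_{w\sigma}=\theta_w+\sigma_0\sigma_1\zeta_w.$$
This preserves the stated range. In particular, $\theta_w\in\{0,1\}$ when $|w|=m$.

Along a uniformly random word, the densities form a martingale. Its final variance is
$$\theta(1-\theta)=\sum_{w\text{ active}}4^{-|w|}\zeta_w^2=4^{-m}\cdot\#\{\text{active words}\}.$$
Thus there are exactly $I$ active words.

**Step 2: the kernel.** A point of $\Omega$ consists of a uniform block label $v\in\mathbb Z_n$ and independent uniform signs $\xi_{w,p}$. There is one sign for each word with $|w|<m$ and each position $p$ with $v_p=v$. Hence $\Omega$ has $n2^{k(4^m-1)/3}$ points of equal mass. We extend $\xi_{w,p}$ by zero outside block $v_p$.

Let $S_{\emptyset,p}$ be block $v_p$. For $|w|<m$ define
$$S_{w\sigma,p}=\{x\in S_{w,p}:\xi_{w,p}(x)=\sigma_{p\bmod2}\},\qquad \chi_{w,p}=\xi_{w,p}\mathbf 1_{S_{w,p}}.$$
Then $\lambda(S_{w,p})=2^{-|w|}/n$.

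The rectangle $S_{w,p-1}\times S_{w,p}$ is the disjoint union of the four rectangles $S_{w\sigma,p-1}\times S_{w\sigma,p}$. On the one indexed by $\sigma$, we have $\chi_{w,p-1}(x)\chi_{w,p}(y)=\sigma_0\sigma_1$. Set
$$U=\theta+\sum_{w\text{ active}}\zeta_w\sum_{p=1}^{nk-1}\chi_{w,p-1}\odot\chi_{w,p}.$$

Since the trail repeats no edge, $U$ equals $\theta_w$ on $S_{w,p-1}\times S_{w,p}$ for each word of length $m$. It equals $\theta$ on all block pairs that the trail does not use. Hence $0\le U\le1$.

**Step 3: joining the passes.** Order the active words by nondecreasing length. For each word in turn, list $\chi_{w,0},\dots,\chi_{w,nk-1}$. Call the resulting sequence $\chi_0,\dots,\chi_J$, where $J=Ink-1$.

Let $\mathcal G_{-1}$ be generated by the block label and the signs of inactive words. Obtain $\mathcal G_j$ from $\mathcal G_{j-1}$ by adding the sign that defines $\chi_j$. The set $S_{w,p}$ depends only on the block label and on signs of proper prefixes of $w$. So the support of $\chi_j$ is $\mathcal G_{j-1}$-measurable, and $\mathbb E[\chi_j\mid\mathcal G_{j-1}]=0$.

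Call $j$ a *junction* if $\chi_{j-1}$ and $\chi_j$ belong to different words. There are $I-1$ junctions. Since $2^{-m}\le\theta\le1-2^{-m}$, the kernel
$$U'=\theta+\frac1{2^{m+1}I}\sum_{j\text{ junction}}\chi_{j-1}\odot\chi_j$$
takes values in $(0,1)$. Therefore
$$W^{(0)}=\theta,\qquad W^{(J)}=\frac{kU+U'}{k+1}$$
define a chain of constant degree $\theta$.

Let $M=2^{m+1}I(k+1)$. For an index $j$ that belongs to the word $w$ and is not a junction,
$$b_j=\frac k{k+1}\,2^{|w|-m}\cdot\frac{2^{-|w|}}{n\theta}=\frac k{k+1}\cdot\frac1{2^m\theta n}.$$
At a junction, $\eta_j=1/M$ and so $b_j\ge M^{-1}(2^m\theta n)^{-1}$. Also $s_{t+1}\ge2^{-m}/n\ge1/(Mn)$. Lemma 5.1 now gives (8) for $X_t$ and $X_{t+1}$, provided that $Ck\ge M$.

**Step 4: simple graphs.** Let $j\in\{t,t+1\}$. Every value of $W^{(j)}$ is a multiple of $1/M$. On the diagonal only the junction terms can be nonzero, so
$$W^{(j)}(x,x)\le\theta+2(I-1)/M<1.$$

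Replace each $x\in\Omega$ by a group of $M$ vertices carrying its attribute. Join the groups of distinct points $x,y$ by an $MW^{(j)}(x,y)$-regular bipartite graph. Inside the group of $x$, place an $MW^{(j)}(x,x)$-regular simple graph. Such a graph exists because $M$ is even and the degree is less than $M$.

The result is $\theta N$-regular on $N=M|\Omega|$ vertices, and $N\le nC^k$ for large enough $C$. From any vertex in the group of $x$, the probability of stepping into the group of $y$ is the transition probability from $x$ to $y$ in $X_j$. By induction, this graph has the same mean-DIDMs as $X_j$ at every depth. □

## 6 Optimal depth for separation and universality

Throughout this section, $d$, $r$ and $\varepsilon>0$ are fixed.

**The value of one more layer.**

**Theorem 6.1.** *For every $\alpha\in(0,1)$,*
$$\lim_{t\to\infty}t\,\Delta_\alpha(t)^{2/t}=\frac{1-\alpha}{2\alpha}.$$
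*The limit is unchanged if the supremum defining $\Delta_\alpha(t)$ is restricted to regular simple graphs.*

*Proof.* Theorem 4.1 with $q=1$ and $L=t+1$ gives
$$\Delta_\alpha(t)\le\frac{4r(t+1)}\alpha\Big(\frac{1-\alpha}{2\alpha t}\Big)^{t/2}.$$

For the lower bound, fix a dyadic $\theta\in[\alpha,1)$. Apply Proposition 5.3 with
$$k=\Big\lceil\sqrt{(t+2)/(2I)}\Big\rceil,\qquad n=2k+1,\qquad L=t+1.$$
Then $Ink\ge t+2$ and $k/(k+1)\to1$. Moreover,
$$(2^m\theta n)^2\sim\frac{2\cdot4^m\theta^2t}I=\frac{2\theta t}{1-\theta}.$$
The prefactor in (8) is at least an inverse polynomial in $t$. By (1), the lower limit of $t\,\Delta_\alpha(t)^{2/t}$ is at least $(1-\theta)/(2\theta)$. Now let $\theta$ decrease to $\alpha$. □

**A fixed floor.**

**Theorem 6.2.** *Fix $\alpha\in(0,1)$ and let $L\to\infty$. Consider either of the following domains.*

* *$\mathcal X=\mathrm{WL}_\alpha$. In this case put $\kappa=1/2$.*
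* *$\mathcal X=\mathrm{WL}_{\alpha,N}$, where $N=N(L)\ge L$ and $\log\log N/\log L\to\beta\in[0,\infty]$. In this case put $\kappa=1-\min\{\beta,1/2\}$.*

*Then the following hold.*

*(i) The least depth at which networks distinguish every pair in $\mathcal X$ with $\delta_L\ge\varepsilon$ is*
$$(1+o(1))\frac L{\kappa\log_2L}.$$

*(ii) The maximum of $\operatorname{depth}_\varepsilon F$ over all $F$ that are 1-Lipschitz for $\delta_L$ has the same asymptotic value.*

*(iii) For fixed $K>1/\sqrt2$, the maximum of $\operatorname{depth}_\varepsilon F$ over the outputs $F$ of depth-$L$ $(K,2)$-networks is*
$$(1+o(1))\frac{L\log(\sqrt2K)}{\kappa\log L}.$$

*The lower bounds in (ii) and (iii) are attained by networks of hidden width two, evaluated on regular simple graphs.*

*Proof.* Fix $c>0$ and let $t=\lfloor cL/\log L\rfloor$. Then
$$t=o(L),\qquad t\log t=(c+o(1))L,\qquad \log\binom Lt=o(L).$$

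Put $\Lambda=2$ in (i) and (ii), and $\Lambda=\sqrt2K$ in (iii). In (i), let $S$ be the supremum of $\delta_L$ over $\equiv_t$-equivalent pairs in $\mathcal X$. In (ii) and (iii), let $S$ be the supremum of $\operatorname{osc}_tF$ over the relevant functions. We claim that in every case
$$S=\exp\big((\log\Lambda-\kappa c+o(1))L\big).\tag{9}$$

For the upper bound, Theorem 4.1 applies with $\rho\le t^{-\kappa+o(1)}$. Use $q=1$ for (i) and (ii). For (iii), use $q=2$ together with (1).

For the lower bound, fix a dyadic $\theta\in[\alpha,1)$ and let $C$ be as in Proposition 5.3. Taking $N=\infty$ in the graphon case, set
$$k=\min\Big\{\lfloor\sqrt t\rfloor,\ \max\Big\{1,\Big\lfloor\frac{\log(N/L)}{\log C}\Big\rfloor\Big\}\Big\},\qquad n=\max\Big\{2k+1,\Big\lceil\frac{t+2}k\Big\rceil\Big\}.$$
Then $Ink\ge t+2$ and $k\ge t^{1-\kappa-o(1)}$. For large $L$ we also have $n\le3t/k\le t^{\kappa+o(1)}$.

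The graphs of Proposition 5.3 have at most $nC^k\le3t\max\{C,N/L\}\le N$ vertices for large $L$, so they belong to $\mathcal X$. By (8), a test network separates them by at least $2^Lt^{-\kappa t}e^{-o(L)}$. This proves (9) in cases (i) and (ii).

For (iii), multiply each of the $L$ updates of this test network by $K/\sqrt2$. The result is a $(K,2)$-network. By homogeneity, its output is multiplied by $(K/\sqrt2)^L$. This proves (9) in the remaining case.

By (9), $S\to0$ if $c>(\log\Lambda)/\kappa$, and $S\to\infty$ if $c<(\log\Lambda)/\kappa$. Lemma 3.1 gives (ii) and (iii). Part (i) follows because, by universality, some depth-$t$ network distinguishes $X$ and $Y$ exactly when $X\not\equiv_tY$. □

For $K=1$, part (iii) gives depth $(1+o(1))L/\log_2L$ on all of $\mathrm{WL}_\alpha$. It gives half as much when $N\ge L$ is polynomial in $L$.

**A vanishing floor.** Let $\mathsf D(L,\alpha)$ be the maximum of $\operatorname{depth}_\varepsilon F$ over all $F:\mathrm{WL}_\alpha\to\mathbb R$ that are 1-Lipschitz for $\delta_L$. Universality gives $\mathsf D(L,\alpha)\le L$.

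**Theorem 6.3.** *In (i) and (ii), let $\alpha=\alpha(L)\in(0,1/3]$ and $L\to\infty$.*

*(i) If $\alpha L\to\infty$, then $\mathsf D(L,\alpha)=(2+o(1))L/\log_2(\alpha L)$.*

*(ii) If $\alpha L=O(1)$, then $\mathsf D(L,\alpha)=\Theta(L)$.*

*(iii) If $\varepsilon<r/2$, then for every $L\ge1$ there is $\alpha>0$ with $\mathsf D(L,\alpha)=L$.*

*Proof.* For (i), fix $c>0$ and let $t=\lfloor cL/\log(\alpha L)\rfloor$. Then $t=o(L)$ and $\log(\alpha t)\sim\log(\alpha L)$. Also $1/\alpha\le L$ for large $L$. Theorem 4.1 bounds $\delta_L$ on $\equiv_t$-equivalent pairs by
$$2^L(\alpha t)^{-t/2}e^{o(L)}=\exp\big((\log2-c/2+o(1))L\big).$$

In Example 5.2, take $k=\lceil\sqrt{2\alpha(t+2)}\rceil$ and $n=\lfloor k/\alpha\rfloor$. Then $n\ge3k\ge2k+1$ and $k/n\ge\alpha$. Moreover $nk\ge k^2/(2\alpha)\ge t+2$. The gap (7) matches the upper bound up to a factor $e^{o(L)}$. Lemma 3.1 therefore places the threshold at $c=2\log2$.

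For (ii), take $k=1$, $t=\lfloor cL\rfloor$ and $n=t+2$ in Example 5.2. Choose $c\in(0,1/2)$ so small that $1/n\ge\alpha$ for large $L$. The gap (7) is $r2^{L-2t-2}/(t+2)$, which tends to infinity.

For (iii), take blocks $0,\dots,L$ of positive masses $s_0,\dots,s_L$, with $rs_L>2\varepsilon$. Let $\chi_j$ be a uniform sign on block $j$ and zero elsewhere. Let $\mathcal G_j$ be generated by the block label and $\chi_0,\dots,\chi_j$.

For $\tau\in(0,1)$ put $\eta_j=\tau^j/2$. Let $W^{(0)}$ equal $\eta_j$ between blocks $j-1$ and $j$, and zero elsewhere. This is a chain with positive minimum degree. It has $b_L=1$, and for $1\le j<L$,
$$b_j=\frac{s_{j-1}}{s_{j-1}+\tau s_{j+1}}.$$
For small $\tau$, Lemma 5.1 with $t=L-1$ gives a gap $rs_Lb_1\cdots b_L>2\varepsilon$. Lemma 3.1 completes the proof. □

## 7 Discussion and limitations

The lower bounds of Theorem 6.2 apply beyond mean aggregation. The two graphs in Proposition 5.3 are regular, with the same order and degree, so their neighbor distributions determine their neighbor multisets. Hence $t$ rounds of ordinary color refinement do not distinguish them, and neither does any architecture bounded by those rounds. The lower bounds also do not need large outputs. The test network outputs zero on one of the graphs, so its readout can be clipped to $[0,3\varepsilon]$.

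The upper bounds concern depth only. Theorem 4.1 is explicit, but the shallow network in Lemma 3.1 comes from compactness and universality. We have no bound on its width or Lipschitz constants. It remains open whether depth $O(L/\log L)$ can be reached with only a polynomial increase in width.

Our depth formulas use a fixed additive error in the unnormalized metric of [1], whose diameter grows like $2^L$. They therefore need Theorem 4.1 only in the range $\log\binom Lt=o(L)$ with $t$ at least of order $L/\log L$. We have not determined whether the binomial factor is necessary when $L$ is much larger than $t$. For this reason, Theorem 6.2 does not give the optimal depth for $K\le1/\sqrt2$.

## References

[1] Liz Lemma, Future Detective. Mean aggregation meets balanced optimal transport: compact, separating metrics for attributed graph neural networks. January 2026.

[2] L. Rauchwerger, S. Jegelka, R. Levie. Generalization, expressivity, and universality of graph neural networks on attributed graphs. ICLR 2025. arXiv:2411.05464.

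[3] S. Chen, S. Lim, F. Mémoli, Z. Wan, Y. Wang. Weisfeiler-Lehman meets Gromov-Wasserstein. ICML 2022.

[4] C.-Y. Chuang, S. Jegelka. Tree Mover's Distance: bridging graph metrics and stability of graph neural networks. NeurIPS 2022.

[5] J. Grebík, I. Rocha. Fractional isomorphism of graphons. Combinatorica 42, 2022.

[6] J. Böker, R. Levie, N. Huang, S. Villar, C. Morris. Fine-grained expressivity of graph neural networks. NeurIPS 2023. arXiv:2306.03698.

[7] O. Amran, T. Gilat, R. Levie. A graphop analysis of graph neural networks on sparse graphs: generalization and universal approximation. arXiv:2602.08785, 2026.

[8] A. Krebs, O. Verbitsky. Universal covers, color refinement, and two-variable counting logic: lower bounds for the depth. LICS 2015.

[9] S. Kiefer, B. D. McKay. The iteration number of colour refinement. ICALP 2020.

[10] S. Kiefer, T. D. de Mel. A classification of long-refinement graphs for colour refinement. arXiv:2510.20802, 2025.

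[11] A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR 2020. arXiv:1907.03199.

[12] F. Di Giovanni, L. Giusti, F. Barbero, G. Luise, P. Liò, M. Bronstein. On over-squashing in message passing neural networks: the impact of width, depth, and topology. ICML 2023. arXiv:2302.02941.

[13] A. R. Baranwal. The value of depth in message passing on sparse graphs: a Kesten-Stigum dichotomy. arXiv:2607.16676, 2026.

[14] R. Winther. Some superlinear convergence results for the conjugate gradient method. SIAM J. Numer. Anal. 17, 1980.

[15] I. Moret. A note on the superlinear convergence of GMRES. SIAM J. Numer. Anal. 34, 1997.

[16] M. J. Gander, S. Vandewalle. Analysis of the parareal time-parallel time-integration method. SIAM J. Sci. Comput. 29, 2007.

[17] J. Hopcroft. An n log n algorithm for minimizing states in a finite automaton. In Theory of Machines and Computations, 1971.

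[18] L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. European J. Combin. 7, 1986.
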